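# Counting the Effective Parameters of Heavy-Tailed Networks for Sharp Generalization Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy-tailed weights are often proposed as a reason why neural networks generalize. Shin [1] modelled trained weights as i.i.d. power-law variables and bounded the *generalization gap* by counting the large ones. This work asks how much generalization that hypothesis implies, when the weights may depend on the training set in any way that leaves their law unchanged. A network with width and input dimension $n$ and tail index $\alpha$ turns out to have $n^{\kappa(\alpha)+o(1)}$ effective parameters, where

$$
\kappa(\alpha)=\begin{cases}0,&\alpha\le 1,\\ 2(\alpha-1)/(2-\alpha),&1\le\alpha\le 4/3,\\ 4-4/\alpha,&4/3\le\alpha\le 2,\\ 2,&\alpha\ge 2.\end{cases}
$$

This holds at every fixed depth for sigmoidal activations, and for ReLU networks with one hidden layer. The upper bound comes from a compression theorem that needs only random signs. The lower bound is a learner that memorizes $n^{\kappa(\alpha)-\epsilon}$ random labels while its weights remain exactly i.i.d. No bound computed from the weights alone can therefore have a better exponent.

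## 1 Introduction

The *generalization gap* of a classifier is the amount by which its loss on new data exceeds its loss on the training data. Neural networks can fit random labels [3], so a useful bound on this gap must use some property of the trained network.

Candidate properties include small spectral norms [4], small path norms [5, 6] and compressibility [2]. Heavy tails are another. They correlate with test accuracy when measured in the spectra of the weight matrices [7, 8]. Shin [1] and Barsbey et al. [9] showed that heavy-tailed entries make a matrix compressible and derived generalization bounds from this, and Lee et al. [10] extended the compressibility results to dependent weights. These works give no matching lower bounds. General limits on generalization measures are proved in [11], but they do not concern a prescribed law of the weights.

This work takes the hypothesis of [1] literally: the *trained* weights are i.i.d. with a power-law distribution. This fixes the law of the weights but leaves their dependence on the training set open. A compression that is accurate on a fixed input may then fail on the training inputs, because the discarded weights may be where the labels are stored. We determine how many labels can be stored, up to a factor $n^{o(1)}$. The best earlier upper bounds that we know reduce to parameter counting at large depth for every $\alpha>1$. The true exponent does not depend on the depth.

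Several ingredients come from earlier work. Maximizing a random process over indices with a prescribed law is Fernique's functional, recently characterized by Liu [12], and chaining with information constraints appears in [13]. Our pruning score is related to that of [16], and perturbations at every layer were used for generalization in [17]. Our learner adapts Daniely's one-step memorization and its leave-one-out analysis [14], together with a Gaussian whitening step used in average-case reductions [15]. The new steps are a chaining argument with sparse corrections, which keeps the error exponent from growing with depth, and a way to memorize without changing the law of any layer.

The work proceeds as follows:

1. Recall the compression framework and define the model.
2. Show that networks with random signs can be compressed on the training set, and compute the resulting sparsity for power-law weights.
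3. State a generalization bound and a matching lower bound.
4. Explain the exponents and compare them with earlier bounds.

## 2 Background and Problem Setup

A sample $(x,y)\sim\mathcal D$ has $x\in[-1,1]^b$ and $y\in\{\pm1\}$. The law of $x$ is $\mathcal D_X$. The margin loss is

$$L_\gamma(f)=\mathbb P_{(x,y)\sim\mathcal D}\,[\,yf(x)\le\gamma\,],$$

and $\hat L_\gamma$ is its average over a training set $S$ of $m$ independent samples.

A fully connected neural network (FCNN) of depth $d\ge2$ computes

$$z^1=W^1x,\qquad z^i=W^i\phi(z^{i-1}),\qquad f_W(x)=z^d\in\mathbb R .$$

We index the weights by the edges $e$ of the network and write $P$ for their number. Throughout, one of the following is assumed:

- **(A)** $\phi$ is 1-Lipschitz with $|\phi|\le1$, and $d$ is arbitrary.
- **(B)** $\phi$ is the ReLU, and $d=2$.

An activation in (A) is *sigmoidal* if $\phi'$ is positive and Lipschitz. Examples are $\tanh$ and the logistic function.

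**Theorem 1** ([2], informally stated). *If $f$ is approximated on $S$, to within the margin, by a classifier $g$ with $k$ discrete parameters, then with high probability $L_0(g)\le\hat L_\gamma(f)+\tilde O(\sqrt{k/m})$.*

In the *power-law model* $\mu_\alpha$, the input dimension and all hidden widths equal $n$. The weights are independent copies of $w=X/a_n$, where $X$ is symmetric and

$$
\mathbb P(|X|>t)=t^{-\alpha}\quad(t\ge1),\qquad
a_n=\begin{cases}n^{1/\alpha},&\alpha<2,\\ \sqrt{n\log n},&\alpha=2,\\ \sqrt n,&\alpha>2.\end{cases}
$$

This is the law used in [1], given a random sign and scaled so that a row sum has order one. Put

$$p=\min\{2,\max\{1,\alpha\}\},\qquad \beta=1-\frac1p,\qquad\text{so that}\qquad \kappa(\alpha)=\min\Big\{4\beta,\ \frac{2\beta}{1-2\beta}\Big\}.$$

In asymptotic statements $\alpha,d,\phi,\gamma,\delta$ are fixed, and $\tilde O$ hides powers of $\log(nm)$.

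## 3 Compressing Along Paths and Sparsity

### 3.1 Compressing on the Training Set

Define the *importance* $v^i_j\ge0$ of a neuron and the *score* $s_e$ of an edge $e=(i,j,l)$ by

$$v^d=1,\qquad s_e=v^i_j\,|W^i_{jl}|,\qquad (v^{i-1}_l)^2=\sum_j (v^i_jW^i_{jl})^2 .$$

Thus $s_e^2$ is the sum, over all paths that start with $e$ and end at the output, of the squared product of the weights. Scores depend only on magnitudes.

> **Algorithm 1** Path Compression $(W,k,\nu)$
> 1. Round each weight toward zero to a multiple of $\nu$, and compute the scores.
> 2. Keep the $k$ edges of highest score, breaking ties in a fixed order. In case (B), also keep the output weight of each neuron that a kept edge enters.
> 3. Set the other weights to zero. Return the resulting network $g$, which rounds its input in the same way.

Call a law on weights *sign-symmetric* if it is unchanged when the sign of any one weight is flipped. The magnitudes may be dependent. In the next proposition the widths and $p\in[1,2]$ are arbitrary. Given $\Lambda,M\ge1$, call $W$ *admissible* if $\|s\|_p\le\Lambda$ and $\max_e|W_e|\le M$.

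**Proposition 1.** *There is an integer $D=D(d)$ with the following property. Let $\gamma,\delta\in(0,1]$, $N=\lceil 2PMm/(\gamma\delta)\rceil$, $\ell=\log N$ and $\nu=N^{-D}$. Let $k$ be a positive integer with*

$$k\ \ge\ D^{4d}\,\ell^{3d}\,\frac{\Lambda^2}{\gamma^2}\,\min\{P,kb\}^{2-2/p}.\tag{1}$$

*For each sign-symmetric law $\mu$ and each $\mathcal D_X$, there is a set $\mathcal G$ with $\mu(\mathcal G)\ge1-\delta$ such that the following holds with probability $1-\delta$ over $S$. For every admissible $W\in\mathcal G$, the output $g$ of Algorithm 1 satisfies*

$$|f_W(x)-g(x)|\le\gamma/2$$

*outside a set that has $\mathcal D_X$-measure at most $1/m$ and contains $O(k\ell)$ training inputs.*

The conclusion holds for all such $W$ at once, so $W$ may depend on $S$. The proof is in Appendix A.

### 3.2 Sparsity of Power-Law Networks

**Proposition 2.** *Under $\mu_\alpha$, with $p$ as in Section 2, $W$ is admissible with probability $1-\delta$ for some $\Lambda=\tilde O(1)$ and $M=n^{O(1)}$. Condition (1) then holds for some $k=\tilde O(n^{\kappa(\alpha)})$.*

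The proof is in Appendix B.

## 4 Matching Bounds on FCNNs

The first result bounds the loss of the original, uncompressed network.

**Theorem 2.** *In the setting of Proposition 1, with probability $1-2\delta$ over $S$, every admissible $W\in\mathcal G$ satisfies*

$$L_0(f_W)\le\hat L_\gamma(f_W)+O_d\big(\sqrt{k\ell/m}\big).$$

*In particular, for each $\alpha>0$ and each $\mathcal D_X$ there is a set of weights of $\mu_\alpha$-measure at least $1-2\delta$ such that, whatever the conditional law of the labels, with probability $1-2\delta$ over $S$ all of its members satisfy*

$$L_0(f_W)\le\hat L_\gamma(f_W)+\tilde O\left(\sqrt{\frac{n^{\kappa(\alpha)}}{m}}\right).$$

The second result shows that the exponent cannot be lowered. For $\alpha\le1$ it is already zero.

**Theorem 3.** *Let $\phi$ be sigmoidal, or assume (B). Fix $\alpha>1$ and $\epsilon,\gamma>0$. Let $\mathcal D$ be uniform on $\{\pm1\}^n\times\{\pm1\}$, and let $m\le n^{\kappa(\alpha)-\epsilon}$. There is a randomized learner whose output $W$ has law exactly $\mu_\alpha$ and satisfies*

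$$\mathbb E\,\hat L_\gamma(f_W)\to0\quad(n\to\infty),\qquad\text{although}\qquad L_0(f_W)\ge\tfrac12 .$$

*For $d=2$, one may take $\gamma=n^c$ with a constant $c>0$.*

Theorem 2 is proved in Appendix C, and Theorem 3 in Appendices D and E.

**Remark 1.** Smaller $\alpha$ is better. Counting the entries above a fixed threshold suggests the opposite [1, Remark 1], but that count does not track the effect of the discarded entries on the training margins. For $\alpha\ge2$, the power-law hypothesis gives no polynomial improvement on parameter counting.

**Remark 2.** For $p<2$, condition (1) holds with $k=\tilde O\big((\Lambda b^\beta/\gamma)^{2/(1-2\beta)}\big)$. For given $\Lambda$, the hidden widths therefore enter only through logarithms. The first part of Theorem 2 also allows dependent magnitudes, which addresses part of the question in [1, Remark 3].

**Remark 3.** On one fixed task, a learner with a sign-symmetric output law has mean test error at least $1/2$. The hypothesis is compatible with learning when the labelling rule is random, as in Bayesian posterior sampling with prior $\mu_\alpha$. Theorem 2 covers this case because $\mathcal G$ does not depend on the labelling rule.

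## 5 Discussion and Analysis

### 5.1 Where the Exponents Come From

The following calculation is heuristic and is not used in the proofs. The $j$-th largest score is about $j^{-1/p}$, so the top $K$ edges have total score about $K^\beta$. The sign of one weight can have correlation $m^{-1/2}$ with each of $m$ samples. These edges can therefore move every training margin by about $K^\beta/\sqrt m$.

There are about $n^2$ edges, and the training inputs contain $mn$ random bits from which to make independent signs. Hence $K\approx\min\{n^2,mn\}$, and solving $K^\beta=\sqrt m$ gives $m=n^{\kappa(\alpha)}$. At $\alpha=4/3$, the limiting resource changes from input bits to weights.

### 5.2 Bounds Computed from the Weights

**Corollary 1.** *In the setting of Theorem 3, let $\Psi$ be a measurable function of the weights, which may also depend on $\mathcal D$, $m$ and $\gamma$. Suppose that with probability $1-\delta$ over $S$, all $W$ satisfy $L_0(f_W)\le\hat L_\gamma(f_W)+\Psi(W)$. Then*

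$$\mu_\alpha(\Psi\ge1/3)\ge1-\delta-o(1).$$

*Proof.* Apply the inequality to the output of the learner in Theorem 3, whose law is $\mu_\alpha$. ∎

The corollary covers norms, stable ranks, spectral tail indices and sparsity counts. Since the labels are random, it remains true when $L_0(f_W)$ is replaced by the loss of any compressed version of $f_W$.

### 5.3 Comparison with Earlier Bounds

Parameter counting needs about $n^2$ samples. Keeping a fixed fraction of the weights, as in [9], leaves this exponent unchanged. Spectral bounds [4] need more when $\alpha<2$, because each square layer has norm of order $n^{1/\alpha}$.

The $\ell_1$ path norm of a power-law network is $n^{d\beta+o(1)}$. Bounds of the type proved for ReLU networks in [5, 6] therefore need $n^{2d\beta+o(1)}$ samples. The resulting benchmark exponent is $\min\{2,2d\beta\}$. Theorem 2 improves on it for all $1<\alpha<2$ when $d\ge3$, and for $1<\alpha<4/3$ when $d=2$.

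*Table 1: Exponent of $n$ in the number of samples needed.*

| $\alpha$ | $\le1$ | $6/5$ | $4/3$ | $3/2$ | $7/4$ | $\ge2$ |
|---|---|---|---|---|---|---|
| Benchmark, $d=2$ | 0 | 2/3 | 1 | 4/3 | 12/7 | 2 |
| Benchmark, $d=3$ | 0 | 1 | 3/2 | 2 | 2 | 2 |
| Benchmark, $d=6$ | 0 | 2 | 2 | 2 | 2 | 2 |
| Theorems 2 and 3, every $d$ | 0 | 1/2 | 1 | 4/3 | 12/7 | 2 |

## 6 Conclusion and Future Work

We have determined the number of samples at which i.i.d. power-law weights force a network to generalize, up to a factor $n^{o(1)}$. The exponent is independent of the depth and changes form at $\alpha=1$, $4/3$ and $2$.

Two questions remain open. We have not treated ReLU networks with more than one hidden layer, although the upper bound covers the clipped ReLU at every depth. Also, $\mathcal G$ depends on the input distribution, and we know no efficient test for membership. Such a test would turn Theorem 2 into a certificate for an individual network.

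## Appendix A: Bounding the Error

In this appendix, constants $C$ depend only on $d$, and $D$ is chosen large compared with them. Put

$$\lambda=D^2\ell,\qquad \eta=\gamma\,(D^2\ell^{3/2})^{-d}.$$

For large $D$ we have $\nu N^{d+1}\le\eta\le\gamma/4$.

**Rounding.** Each layer has $\ell_\infty$ operator norm at most $PM\le N/2$. Rounding the weights and the input therefore changes the output by at most $\nu N^{d+1}\le\gamma/4$. It also preserves sign symmetry and admissibility. We may thus assume that weights and inputs lie on the grid $\nu\mathbb Z$, and aim for error $\gamma/4$.

**Levels.** If $c_1\ge c_2\ge\dots\ge0$ and $1\le p\le2$, Stechkin's inequality states that

$$\sum_{j\ge r}c_j^2\le c_r^{2-p}\|c\|_p^p\le r^{1-2/p}\|c\|_p^2.\tag{2}$$

Let $T\ge1$ be the least integer with $2^T\ge\min\{b,P/k\}$, so that $T\le C\ell$. For $0\le t<T$, let $E_t$ consist of the $k2^t$ edges of highest score, and let $W_t$ be the weights that Algorithm 1 returns with this budget. Let $E_T$ consist of all edges, and let $W_T=W$. In particular, $g=f_{W_0}$.

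If $k\ge P$ there is nothing to prove. Otherwise $k2^t\le\min\{P,kb\}$ for $t<T$, and (1) and (2) give

$$\Big(\sum_{e\notin E_t}s_e^2\Big)^{1/2}\le\eta\,2^{-t/2}.\tag{3}$$

**Lemma A.1.** *For admissible $W$ there are sets $B_1,\dots,B_T$ of inputs, with $B_t$ determined by $(W_{t-1},W_t)$, such that:*

*(a) for each fixed $x$, conditionally on the magnitudes, $\mathbb P(x\in B_t)\le e^{-\lambda2^t/10}$;*

*(b) if $x\notin\bigcup_tB_t$, then $|f_W(x)-f_{W_0}(x)|\le\gamma/4$.*

*Proof in case (A).* We allow the network at level $t$ to be corrected at a few neurons. Let $\Xi_t$ be the set of tuples $\xi=(\xi^1,\dots,\xi^d)$ in which each $\xi^i$ has fewer than $2^t$ nonzero coordinates, all in $\nu\mathbb Z\cap[-N,N]$. Then $\Xi_0=\{0\}$ and $|\Xi_t|\le e^{CD\ell2^t}$. Define

$$h^0_t(\xi)=x,\qquad z^i_t(\xi)=W^i_t\,h^{i-1}_t(\xi)+\xi^i,\qquad h^i_t(\xi)=\phi(z^i_t(\xi)).$$

Given a layer $i$ and corrections $\xi\in\Xi_t$ and $\xi'\in\Xi_{t-1}$, set

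$$c_{jl}=(W^i_t)_{jl}\,h^{i-1}_{t}(\xi)_l-(W^i_{t-1})_{jl}\,h^{i-1}_{t-1}(\xi')_l,\qquad Y_j=\sum_lc_{jl},\qquad\sigma_j^2=\sum_lc_{jl}^2 .$$

Let $\rho_j=|Y_j|/\sigma_j$, with $0/0=0$. Put $x$ in $B_t$ if, for some $i,\xi,\xi'$,

$$\sum_j\rho_j^2\,\mathbf 1\{\rho_j^2>\lambda\}>\lambda2^t.\tag{4}$$

(a) Fix $i,\xi,\xi'$. Condition on all magnitudes and on the signs in the layers before $i$. Each $c_{jl}$ is then a constant times the sign of $W^i_{jl}$. The $\rho_j$ are thus absolute values of independent normalized Rademacher sums, so $\mathbb Ee^{\rho_j^2/4}\le\sqrt2$. Hence

$$\mathbb E\exp\Big(\frac18\sum_j\rho_j^2\,\mathbf 1\{\rho_j^2>\lambda\}\Big)\le\big(1+\sqrt2\,e^{-\lambda/8}\big)^P\le e .$$

So (4) has probability at most $e^{1-\lambda2^t/8}$. A union bound over the $e^{CD\ell2^t}$ choices of $i,\xi,\xi'$ proves (a).

(b) Write $\|u\|_{(i)}^2=\sum_j(v^i_ju_j)^2$. We choose $\xi_t\in\Xi_t$ for all $t$, one layer at a time and with $\xi_T=0$, so that $z^i_t=z^i_t(\xi_t)$ satisfies

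$$\|z^i-z^i_t\|_{(i)}\le\eta_i\,2^{-t/2}\qquad(0\le t\le T).\tag{5}$$

The input is the same at every level, so we start from $\eta_0=0$.

Suppose that the layers before $i$ have been treated. Let $u_t=W^i_th^{i-1}_t$, so that $u_T=z^i$. The vector $Y_t=u_t-u_{t-1}$ is the vector $Y$ above for the pair $(\xi_t,\xi_{t-1})$. Let $\sigma_t$ be the corresponding vector $\sigma$.

For an edge in $E_{t-1}$ we have $|c_{jl}|\le|W^i_{jl}|\,|(h^{i-1}_t-h^{i-1}_{t-1})_l|$. For any other edge, $|c_{jl}|\le|W^i_{jl}|$ because the activations are bounded. The definition of $v^{i-1}$, together with (3) and (5), gives

$$\|\sigma_t\|_{(i)}\le\|h^{i-1}_t-h^{i-1}_{t-1}\|_{(i-1)}+\eta2^{-(t-1)/2}\le\theta\,2^{-t/2},\qquad\theta=3(\eta_{i-1}+\eta).$$

Split $Y_t=Y'_t+Y''_t$, where $Y_t''$ consists of the coordinates with $\rho_j^2>\lambda$. The definition of $Y'_t$ gives the first bound below. The second follows from Cauchy–Schwarz, since (4) fails:

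$$\|Y'_t\|_{(i)}\le\sqrt\lambda\,\theta\,2^{-t/2},\qquad \sum_jv^i_j|Y''_{t,j}|\le\sqrt{\lambda2^t}\,\|\sigma_t\|_{(i)}\le\sqrt\lambda\,\theta .$$

Therefore

$$z^i-u_t=\sum_{t'>t}Y'_{t'}+R_t,\qquad\text{where}\qquad\sum_jv^i_j|R_{t,j}|\le T\sqrt\lambda\,\theta .$$

On the $2^t-1$ coordinates with the largest $v^i_j|R_{t,j}|$ (or on all coordinates, if there are fewer), let $\xi^i_t$ be the rounded value of $z^i-u_t$. Elsewhere let it be zero. Its entries are at most $2PM\le N$ in size, and $\xi^i_T=0$. Applying (2) with $p=1$ to the remaining coordinates of $R_t$ yields

$$\|z^i-z^i_t\|_{(i)}\le(3+T)\sqrt\lambda\,\theta\,2^{-t/2}+\nu N^d .$$

Since $\nu N^d\le\eta2^{-T/2}$, this proves (5) with $\eta_i=CD\ell^{3/2}(\eta_{i-1}+\eta)$. Thus $\eta_d\le(C/D)^d\gamma\le\gamma/4$. Now take $i=d$ and $t=0$ in (5), and recall that $\xi_0=0$. ∎

*Proof in case (B).* Let $B_t=\{x:|f_{W_t}(x)-f_{W_{t-1}}(x)|>\sqrt\lambda\,\eta\}$. Part (b) follows from $T\sqrt\lambda\,\eta\le\gamma/4$.

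For (a), put $z_t=W^1_tx$. Average first over the output signs, use that $\phi$ is 1-Lipschitz, and then average over the first-layer signs. By (3), for every real $u$,

$$\mathbb E\,e^{u(f_{W_t}(x)-f_{W_{t-1}}(x))}\le\prod_j\mathbb E\cosh\big(uW^2_j(z_t-z_{t-1})_j\big)\le e^{u^2\eta^22^{-t}} .$$

Hence $\mathbb P(x\in B_t)\le2e^{-\lambda2^t/4}$. ∎

*Proof of Proposition 1.* Let $\mathcal G$ consist of the inadmissible weights and of those admissible weights for which

- $\mathcal D_X(B_t)\le e^{-\lambda2^t/20}$ for all $t$, and
- $B_T$ is empty if $2^T\ge b$.

By Lemma A.1(a), Fubini's theorem and Markov's inequality, the first condition fails with probability at most $\sum_te^{-\lambda2^t/20}\le\delta/2$. There are at most $e^{CD\ell b}$ grid inputs, so a union bound shows that the second fails with probability at most $\delta/2$.

For admissible $W\in\mathcal G$, the set $B_t$ can be nonempty only if $|E_t|\le k2^t$. It is then determined by $O(k2^t)$ grid weights and their positions. It therefore belongs to a fixed family of at most $e^{CD\ell k2^t}$ sets, each of measure at most $e^{-\lambda2^t/20}$. The probability that some set in this family contains $k$ or more training inputs is at most

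$$e^{CD\ell k2^t}\big(me^{-\lambda2^t/20}\big)^k\le\delta2^{-t}.$$

Outside these events, $\bigcup_tB_t$ contains at most $Tk$ training inputs, for all such $W$ at once. Its measure is at most $1/m$. Lemma A.1(b) finishes the proof. ∎

## Appendix B: Sparsity

*Proof of Proposition 2.* With probability $1-\delta/2$, every unscaled weight satisfies $|X_e|\le K=(2P/\delta)^{1/\alpha}$. This gives the bound $M$. Let $a=\min\{\alpha,2\}\le p$. Direct integration shows that

$$n\,\mathbb E\big[|w|^a\mathbf 1\{|X|\le K\}\big]=O(\log n).$$

Since $a\le2$, we have $\sum_es_e^a\le\sum_\pi\prod_{e\in\pi}|W_e|^a$, where $\pi$ runs over the paths of lengths $1,\dots,d$ that end at the output. There are $n^j$ such paths of length $j$. On the event above, the sum therefore has expectation $O(\log^dn)$. Markov's inequality and $\|s\|_p\le\|s\|_a$ give $\Lambda=\tilde O(1)$.

Condition (1) now reads $k\ge\tilde O(1)\min\{P,kn\}^{2\beta}$, where $P\le dn^2$. The first term in the minimum allows $k=\tilde O(n^{4\beta})$. If $\beta<1/2$, the second allows $k=\tilde O(n^{2\beta/(1-2\beta)})$. ∎

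## Appendix C: Proof of Theorem 2

On admissible weights, Algorithm 1 has $e^{O_d(k\ell)}$ possible outputs. By Hoeffding's inequality and a union bound, with probability $1-\delta$ they all satisfy

$$L_{\gamma/2}(g)\le\hat L_{\gamma/2}(g)+O_d\big(\sqrt{k\ell/m}\big).$$

Proposition 1 gives

$$L_0(f_W)\le L_{\gamma/2}(g)+1/m,\qquad \hat L_{\gamma/2}(g)\le\hat L_\gamma(f_W)+O(k\ell/m).$$

These three inequalities prove the first claim when $k\ell\le m$, and it is trivial otherwise. For the second claim, intersect $\mathcal G$ with the admissible set of Proposition 2. ∎

## Appendix D: Storing Labels in the First Layer

Assume the setting of Theorem 3. The learner can add samples of its own, and the estimates below hold for each sample separately. We may therefore assume that $\epsilon$ is small and that $m=\lfloor n^{\kappa-\epsilon}\rfloor$.

Put $q=\min\{m,n\}$. Split the input coordinates into sets $A$ and $B$ with $|B|=\lfloor n/\log n\rfloor$, and define

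$$\omega=\frac1{\sqrt m\,\log n},\qquad\Delta=\frac2\pi\,\omega\,|B|\,\mathbb E|w|=\frac{n^{\beta+o(1)}}{\sqrt m}.$$

Since $2\beta<\kappa\le2$, the definition of $\kappa$ gives a constant $c_*>0$ with

$$\Delta\to0,\qquad\omega|B|\to\infty,\qquad\Delta q^\beta\ge n^{c_*}.\tag{6}$$

We use three standard facts.

1. Direct integration gives $n\,\mathbb E\min\{|w|,w^2\}=O(1)$ for $\alpha>1$. In particular, a row of a weight matrix has expected Euclidean norm $O(1)$.
2. By the generalized central limit theorem, a sum of $(c+o(1))n$ copies of $w$ converges in law. The limit is zero for $c=0$. For $c>0$ it is a symmetric stable or Gaussian law, whose density is everywhere positive.
3. Rudelson's inequality [18], applied in the span of the vectors, shows that independent Euclidean vectors $u_1,\dots,u_K$ of norm at most $R$ satisfy
$$\mathbb E\Big\|\sum_ju_ju_j^{\top}\Big\|\le2\Big\|\sum_j\mathbb Eu_ju_j^{\top}\Big\|+CR^2\log(2K).\tag{7}$$

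**Lemma D.1.** *Given a set $I$ of first-layer neurons and signs $(\tau_j)_{j\in I}$, a learner can produce a matrix $W^1$ whose entries are i.i.d. copies of $w$, with the following property. For each sample $r$ there is a matrix $\bar W$ of the same law that is independent of $(x_r,y_r)$ and equals $W^1$ outside the rows $I$. Put $z=W^1x_r$ and $\bar z=\bar Wx_r$. If $|I|\le q$, $J\subset I$, $|J|\to\infty$ and $c_j\in[1,2]$, then with probability tending to one,*

$$y_r\sum_{j\in J}c_j\tau_j\big(\phi(z_j)-\phi(\bar z_j)\big)\ge c\,\Delta|J| .$$

*Here $c>0$ depends only on $\alpha$ and $\phi$, and the convergence is uniform in $r,I,\tau$ and $(c_j)$.*

*Proof.* **Construction.** Draw all magnitudes, and all signs outside $I\times B$, from their prescribed law and independently of $S$. Let $w_j$ be row $j$ restricted to $A$. On the cube $\{\pm1\}^A$, let $\psi_j$ be the function $x\mapsto\phi'(\langle w_j,x\rangle)$ with its Fourier components at $\emptyset$ and $A$ removed. Then $\|\psi_j\|_{L^2}\le1$ and $|\psi_j|\le2$. Define $m\times|I|$ matrices

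$$\Phi_{rj}=y_r\tau_j\psi_j(x_r^A),\qquad Q=\frac{\Phi}{\max\{\|\Phi\|,1/\omega\}}.$$

For $l\in B$, multiply each $x_{rl}$ by the absolute value of a fresh standard Gaussian. This gives a vector $G_l\in\mathbb R^m$. With a fresh standard Gaussian vector $G_l'$, put

$$U_l=Q^\top G_l+(\mathrm{Id}-Q^\top Q)^{1/2}G'_l,\qquad\operatorname{sign}W^1_{jl}=\operatorname{sign}(U_l)_j .$$

Let $\mathcal F$ be generated by the $w_j$, the $x_r^A$ and the labels. Given $\mathcal F$ and everything drawn in the first step, $Q$ is fixed and the $G_l$ are independent standard Gaussian vectors. So are the $U_l$. The new signs are therefore independent and uniform, and $W^1$ has the required law.

To define $\bar W$, replace the $r$-th coordinate of each $G_l$ by a fresh Gaussian and keep $Q$ unchanged. Call the resulting vectors $\bar U_l$. The same argument applies after conditioning also on $x_r^B$. Hence $\bar W$ has the required law and is independent of $(x_r,y_r)$.

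**The norm of $\Phi$.** The law of $w_j$ is invariant under sign changes and permutations. The operator $\mathbb E\,\psi_j\otimes\psi_j$ is therefore diagonal in the Fourier basis, with eigenvalues that depend only on the degree. Its trace is at most one, and each remaining degree has multiplicity at least $|A|$. Its norm is thus at most $1/|A|$.

By (7), the Gram matrix $\Sigma$ of $(\psi_j)_{j\in I}$ has $\mathbb E\|\Sigma\|=O(\log n)$. Given the $w_j$, the vectors $(\psi_j(x_r^A))_{j\in I}$ are independent, with second moment matrix $\Sigma$ and squared norm at most $4q\le4m$. A second use of (7) gives $\mathbb E\|\Phi\|^2=O(m\log n)$. So $Q=\omega\Phi$ on an event in $\mathcal F$ of probability $1-O(1/\log n)$. The $L^1$ limits below are taken on this event.

**The shift of one neuron.** We have $z_j-\bar z_j=\sum_{l\in B}|W^1_{jl}|\,\chi_l$, where

$$\chi_l=x_{rl}\big(\operatorname{sign}(U_l)_j-\operatorname{sign}(\bar U_l)_j\big).$$

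Given $\mathcal F$, the $\chi_l$ are i.i.d. and independent of these magnitudes. The arcsine formula for a Gaussian pair gives

$$\mathbb E\chi_l=\frac2\pi\arcsin(\omega\Phi_{rj}),\qquad\mathbb P(\chi_l\ne0)=\frac1\pi\arccos(1-\omega^2\Phi_{rj}^2)=O(\omega).$$

Truncate $|X|$ at a constant $K$ and bound the variance of the truncated part. The mean absolute deviation of $z_j-\bar z_j$ is then at most

$$\frac C{a_n}\Big(K\sqrt{\omega|B|}+\omega|B|\,\mathbb E\big[|X|\mathbf 1\{|X|>K\}\big]\Big).$$

Letting $n\to\infty$ and then $K\to\infty$ shows that $(z_j-\bar z_j)/\Delta-\Phi_{rj}\to0$ in $L^1$.

By fact 2, $\bar z_j-\langle w_j,x_r^A\rangle\to0$ in probability, and $\langle w_j,x_r^A\rangle$ has a continuous limit law. The derivative $\phi'$ is bounded and is continuous away from zero. Since $\Delta\to0$, it follows that

$$\frac{y_r\tau_j\big(\phi(z_j)-\phi(\bar z_j)\big)}{\Delta}-\psi_j(x_r^A)\,\phi'(\langle w_j,x_r^A\rangle)\to0\quad\text{in }L^1,\tag{8}$$

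uniformly in $j$.

**Summing over neurons.** Given $x_r$, the products $\psi_j(x_r^A)\phi'(\langle w_j,x_r^A\rangle)$ are bounded and i.i.d. By sign symmetry their mean does not depend on $x_r$, so it equals $\mathbb E\|\psi_j\|_{L^2}^2$. By (8) and Chebyshev's inequality, it remains to bound this mean away from zero.

Flipping one input coordinate changes $\phi'(\langle w_j,x\rangle)$ by an amount that tends to zero in probability. Hence the Fourier coefficient at $A$ tends to zero in mean square. For independent uniform $x,x'$, fact 2 now gives

$$2\,\mathbb E\|\psi_j\|^2_{L^2}=\mathbb E\big(\phi'(\langle w_j,x\rangle)-\phi'(\langle w_j,x'\rangle)\big)^2+o(1)\ \to\ \mathbb E\big(\phi'(Z+Z')-\phi'(Z-Z')\big)^2,$$

where $Z,Z'$ are independent with positive densities. The limit is positive because $\phi'$ is not almost everywhere constant. ∎

## Appendix E: Proof of Theorem 3

The bound $L_0\ge1/2$ holds because the labels are uniform and independent of the inputs.

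In each case below, the learner draws $W^2,\dots,W^d$ from their prescribed law, independently of $S$. It chooses $I$ and $\tau$ from these layers and applies Lemma D.1. The law of $W^1$ is the same for every $(I,\tau)$, so the whole network has law $\mu_\alpha$. For the same reason, $\bar W$ is independent of the later layers and $(x_r,y_r)$ jointly.

Fix a sample $(x,y)=(x_r,y_r)$. We must show that $yf_W(x)>\gamma$ with probability tending to one.

### E.1 One Hidden Layer

Let $I=J$ be the set of neurons whose unscaled output weight has magnitude between $(n/q)^{1/\alpha}$ and $2(n/q)^{1/\alpha}$. Let $\tau_j=\operatorname{sign}W^2_j$. Then $|J|=(1-2^{-\alpha}+o_P(1))\,q$. Note that $q=n$ when $\alpha\ge2$. Lemma D.1 and (6) give, with probability tending to one,

$$y\big(f_W(x)-W^2\phi(\bar z)\big)\ge c\,\Delta|J|\,\frac{(n/q)^{1/\alpha}}{a_n}\ge n^{c_*-o(1)} .$$

The subtracted term is the output of a $\mu_\alpha$-network that is independent of $x$. For bounded $\phi$ it is $O_P(1)$ by fact 1. For the ReLU and $0<a<p$, averaging over the signs in each layer gives

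$$\mathbb E|W^2\phi(\bar z)|^a\le(n\,\mathbb E|w|^a)^2=O(n^{2-2a/p}).$$

Taking $a$ close to $p$ shows that this term is $o_P(n^{c_*/2})$. The theorem follows for $d=2$, with margin $n^{c_*/2}$.

### E.2 Any Depth, $1<\alpha<2$

We prove the following claim by induction on $i\ge2$.

*Fix $K$, $\Gamma$ and $\theta>0$. Given a set $V$ of $K$ neurons in layer $i$ and signs $(\tau_u)_{u\in V}$, a learner can produce $W^1,\dots,W^i$ with the prescribed law so that, for large $n$,*

$$\mathbb P\big(y\tau_uz^i_u>\Gamma\text{ for all }u\in V\big)\ge1-\theta,$$

*uniformly in $V$, $\tau$ and the sample.*

Draw $W^i$. Assign disjoint blocks of $\lfloor n/K\rfloor$ neurons of layer $i-1$ to the members of $V$. Within the block of $u$ we choose a set $J_u$ using magnitudes only, and set $\tau_j=\tau_u\operatorname{sign}W^i_{uj}$ for $j\in J_u$. The learner never uses the other signs in row $u$. By fact 1,

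$$\mathbb E\Big|\sum_{j\notin J_u}W^i_{uj}\,\phi(z^{i-1}_j)\Big|=O(1).\tag{9}$$

For $i=2$, let $J_u$ consist of those $j$ in the block with $q^{1/\alpha}|W^2_{uj}|\in[1,2]$, and let $I=\bigcup_uJ_u$. With probability tending to one, $|I|\le q$ and each $|J_u|$ has order $q$. The sum $\sum_{j\in J_u}W^2_{uj}\phi(\bar z_j)$ is $O_P(1)$, because $\bar z$ is independent of $W^2$. Lemma D.1 and (9) give

$$y\tau_uz^2_u\ge c'\Delta q^\beta-O_P(1),$$

which tends to infinity by (6).

For $i>2$, let $J_u$ index the $R$ entries of largest magnitude in the block, where $R$ is a constant to be chosen. Write $\phi(\pm\infty)=c_0\pm c_1$, with $c_1>0$. Apply the induction hypothesis to $\bigcup_uJ_u$ with a large threshold. With probability $1-\theta/2$, every $j$ in this union satisfies $y\tau_j(\phi(z_j^{i-1})-c_0)\ge c_1/2$. On that event,

$$y\tau_uz^i_u\ge\frac{c_1}2\sum_{j\in J_u}|W^i_{uj}|-\Big|c_0\sum_{j\in J_u}W^i_{uj}\Big|-\Big|\sum_{j\notin J_u}W^i_{uj}\phi(z_j^{i-1})\Big| .$$

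By fact 1 and (9), the last two terms have bounded expectation, uniformly in $R$. The number of entries in the block with magnitude above $(2KR)^{-1/\alpha}$ is binomial with mean $2R+o(1)$. So with probability $1-O(1/R)$ the first sum is at least $(2K)^{-1/\alpha}R^{1-1/\alpha}$. Choosing $R$ large proves the claim.

Take $i=d$, $K=1$, $\tau=1$ and $\Gamma=\gamma$. Letting $\theta$ tend to zero slowly with $n$ proves the theorem in this range.

### E.3 Any Depth, $\alpha\ge2$

Let $\tau^{d-1}_j=\operatorname{sign}W^d_j$. For $i=d-1,\dots,2$, define

$$\tau^{i-1}_l=\operatorname{sign}\sum_j\tau^i_j\operatorname{sign}W^i_{jl},$$

with ties broken by fair coins. Each $\tau^i$ is a uniform sign vector. Apply Lemma D.1 with $I=J=\{1,\dots,n\}$ and $\tau=\tau^1$, and put

$$H_i=y\sum_j\tau^i_j\,\phi(z^i_j).$$

Since $\tau^1$ is independent of $\bar z$, with probability tending to one

$$H_1\ge c\Delta n-O_P(\sqrt n)\ge n^{1/2+c_*/2}.\tag{10}$$

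Let $2\le i\le d-1$. Condition on $y,\tau^i,\tau^{i-1}$ and $h=\phi(z^{i-1})$. The earlier layers depend on $(W^i,\tau^i)$ only through $\tau^{i-1}$. The columns of $W^i$ thus remain independent, and each has density at most 2 with respect to its original law. The magnitudes keep their law and remain independent of the signs. By the usual estimate for a majority vote,

$$\mathbb E\operatorname{sign}W^i_{jl}=\vartheta\,\tau^i_j\tau^{i-1}_l,\qquad\vartheta\asymp n^{-1/2}.$$

**Conditional variance.** Changing one entry from $w$ to $w'$ changes $H_i$ by at most $\min\{2,|w|+|w'|\}$. By the Efron–Stein inequality and fact 1, the variance over one column is $O(1)$ under its original law. A density bounded by 2 at most doubles this variance. Efron–Stein over the columns now gives $\operatorname{Var}H_i=O(n)$.

**Conditional mean.** Let $Z_t=\sum_l\varepsilon_l|w_l|h_l$, where the $w_l$ are independent copies of $w$ and the $\varepsilon_l$ are independent signs with means $t\tau^{i-1}_l$. Put $F(t)=\mathbb E\phi(Z_t)$. Then

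$$\mathbb EH_i=y\sum_j\tau^i_jF(\vartheta\tau^i_j)=\frac{ny}2\big(F(\vartheta)-F(-\vartheta)\big)+O\Big(\Big|\sum_j\tau^i_j\Big|\Big).$$

Write $Z_t^{(l)}$ for the sum without its $l$-th term. Since $\phi'$ is bounded and Lipschitz,

$$
\begin{aligned}
F'(t)&=\frac12\sum_l\tau_l^{i-1}\,\mathbb E\Big[\phi\big(Z_t^{(l)}+|w_l|h_l\big)-\phi\big(Z_t^{(l)}-|w_l|h_l\big)\Big]\\
&=yH_{i-1}\,\mathbb E|w|\;\mathbb E\phi'(Z_t)+O\big(n\,\mathbb E\min\{|w|,w^2\}+n(\mathbb E|w|)^2\big).
\end{aligned}
$$

The error is $O(1)$, by fact 1 and $\alpha\ge2$. For $|t|\le\vartheta$, coupling the signs with unbiased ones gives

$$\mathbb E|Z_t|\le\mathbb E|Z_0|+n\vartheta\,\mathbb E|w|=O(1).$$

As $\phi'$ is positive and continuous, $\mathbb E\phi'(Z_t)$ is bounded below by a positive constant. Also $n\vartheta\,\mathbb E|w|\ge c/\sqrt{\log n}$. Combining the mean and the variance, on the event $H_{i-1}\ge0$ we obtain

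$$H_i\ge\frac{c\,H_{i-1}}{\sqrt{\log n}}-O_P(\sqrt n).$$

By (10) and induction, $H_{d-1}\ge n^{1/2+c_*/3}$ with probability tending to one.

Finally, the magnitudes in $W^d$ are independent of $y$, $\tau^{d-1}$ and $z^{d-1}$. Symmetrization and fact 1 give

$$yf_W(x)=\mathbb E|w|\,H_{d-1}+O_P(1),$$

which tends to infinity in probability. This completes the proof of Theorem 3. ∎
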